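# Consistency in Linear Inverse Problems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model in a separable Banach space is observed through a sequence of bounded linear functionals with i.i.d. additive errors. It is known to lie in a convex set that is closed, or is a countable union of closed convex sets. For normal errors, we give a necessary and sufficient condition for the model to be consistently estimable in norm. The condition involves the data distributions only through their pairwise Hellinger affinities, and it places no further restriction on the space or the functionals. For errors with finite variance and a positive density of finite Fisher information, a bounded linear functional of the model is consistently estimable exactly when it can be recovered under deterministic disturbances of bounded energy. The corresponding statement for the whole model is false, even for normal errors. The proofs use Choquet's capacitability theorem and a converse to the second moment method for testing in Gaussian noise.

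## 1. Introduction

This paper determines when the unknown in a linear inverse problem with a closed convex constraint and normal errors can be estimated consistently.

The unknown model $\theta$ lies in a subset $\Theta$ of a separable real Banach space $\mathcal T$. The data are
$$X_j=\langle\kappa_j,\theta\rangle+\epsilon_j,\qquad j=1,2,\dots, \tag{1.1}$$
where the kernels $\kappa_j$ belong to $\mathcal T^*$ and the errors are i.i.d. with a known distribution $\mu$. Evans and Stark [6, Section 2.4] sought necessary and sufficient conditions for $\theta$ to be consistently estimable. Their Theorem 2.12 gives a sufficient condition, valid for any $\mu$, in terms of uniform convergence of rescaled Hellinger metrics and total boundedness. They prove necessity in a one-dimensional example. They also point to a kinship between consistency and the applied mathematician's notion of stability.

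Distinct models must give mutually singular distributions to the data. For normal errors this means that
$$\sum_j\langle\kappa_j,\theta-\theta'\rangle^2=\infty\quad\text{for all distinct }\theta,\theta'\in\Theta. \tag{1.2}$$
Neither (1.2) nor stability is sufficient in general. The correct condition compares a model with a set of models. Call $F\subset\mathcal T$ *polar at* $\theta$ if
$$\lim_{n\to\infty}\ \inf_\pi\iint\exp\Big\{\sum_{j\le n}\langle\kappa_j,\theta'-\theta\rangle\langle\kappa_j,\theta''-\theta\rangle\Big\}\,\pi(d\theta')\,\pi(d\theta'')=\infty,$$
where $\pi$ ranges over finitely supported probability measures on $F$. Our main result, Theorem 4.3, says the following.

> Let the errors be standard normal, and let $\Theta$ be convex and a countable union of closed convex sets. The model is consistently estimable in norm if and only if, for every open $O\subset\mathcal T$, the set $\Theta\cap O$ is a countable union of sets that are polar at every point of $\Theta\setminus O$.

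Two steps in the proof are of separate interest.

- For such $\Theta$, consistency and stability are equivalent for every bounded linear functional (Theorem 3.4). This holds for all errors with finite variance and a positive density of finite Fisher information.
- Suppose the second moment of the likelihood ratio is large for every prior on a set of signals in Gaussian noise. Then the set can be detected once the noise level is divided by any fixed number greater than $\sqrt2$ (Theorem 4.1).

For the wider class of errors just described, we also show that (1.2) suffices for such $\Theta$ when $\mathcal T$ is reflexive. When $\Theta=\mathcal T$, it suffices for every sequence of kernels exactly when $\mathcal T$ is quasi-reflexive.

The closest earlier result known to us is due to Li [12], who characterized the consistently estimable linear functionals in unconstrained regression on a Hilbert space. Le Cam and Schwartz [10] gave an abstract criterion for consistency under i.i.d. sampling, phrased in terms of all possible tests. Dembo and Peres [4] used $F_\sigma$ decompositions to decide when hypotheses can be discerned. In the deterministic theory, regularizability is tied to the first Baire class and to norming subspaces [16]. Our countable decompositions follow that tradition. Minimax results under convex constraints, such as [5, 8, 14], answer a different question: consistency is pointwise in $\theta$, and it can hold when the minimax risk is infinite for every $n$.

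Section 2 introduces the problem and characterizes stability. Section 3 treats linear parameters. Section 4 treats the whole model, and ends with an example that separates singularity, stability and consistency. Appendix A states the results we quote.

## 2. Consistency and Stability

### 2.1. The forward problem

**Notation 2.1.** Write $K\theta=(\langle\kappa_j,\theta\rangle)_{j\ge1}\in\mathbb R^{\mathbb N}$, and give $\mathbb R^{\mathbb N}$ the product topology. The first $n$ coordinates of $x$ are $x^{(n)}$, and $K_n\theta=(K\theta)^{(n)}$. The Euclidean norm is $|\cdot|$. The distribution of $X$ in (1.1) is $\mathbb P_\theta$.

**Definition 2.2.** A *parameter* is a continuous map $g$ from $\Theta$ to a separable metric space $(\mathcal G,d)$. It is *consistently estimable* if there are Borel maps $\hat g_n$ such that $\hat g_n(X^{(n)})\to g(\theta)$ in $\mathbb P_\theta$-probability for every $\theta\in\Theta$. It is *strongly* consistently estimable if the convergence can be made almost sure. It is *stably recoverable* if there are maps $R_n:\mathbb R^n\to\mathcal G$ such that
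$$\lim_n\ \sup_{|e|\le M}d\big(R_n(K_n\theta+e),g(\theta)\big)=0\quad\text{for all }\theta\in\Theta,\ M<\infty .$$
When $g$ is the inclusion of $\Theta$ in $\mathcal T$, we apply these terms to *the model*.

**Definition 2.3.** The set $\Theta$ is *$\sigma$-closed convex* if it is convex and is the union of countably many closed convex sets $\Theta_h$. We always take the $\Theta_h$ to be bounded. The distribution $\mu$ is *regular* if it has finite variance and an a.e. positive, locally absolutely continuous density $f$ with $\int (f')^2/f<\infty$.

Closed convex sets are $\sigma$-closed convex, and so are the Hölder classes in $C([0,1])$. Normal, logistic and Laplace distributions are regular.

### 2.2. Remote sets and polar sets

The *energy* of a non-empty set $S\subset\mathbb R^n$ is
$$\mathcal E(S)=\inf_\pi\iint e^{x\cdot y}\,\pi(dx)\,\pi(dy),$$
the infimum being over finitely supported probability measures on $S$. For $F\subset\mathcal T$ put
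$$D_n(\theta,F)=\inf_{\theta'\in F}|K_n(\theta'-\theta)|,\qquad E_n(\theta,F)=\mathcal E\big(K_n(F-\theta)\big).$$
Thus $F$ is polar at $\theta$ if $E_n(\theta,F)\to\infty$. We call $F$ *remote from* $\theta$ if the nondecreasing sequence $D_n(\theta,F)$ tends to infinity. Both properties pass to subsets and to norm closures. Jensen's inequality and the choice of a point mass for $\pi$ give
$$\exp\{D_n(\theta,\operatorname{conv}F)^2\}\le E_n(\theta,F)\le\exp\{D_n(\theta,F)^2\}. \tag{2.1}$$
In particular, polar sets are remote.

For standard normal errors, the Hellinger affinity of the first $n$ data is $\rho_n(\theta,\theta')=\exp\{-|K_n(\theta-\theta')|^2/8\}$. The integrand defining $E_n$ is
$$\left(\frac{\rho_n(\theta',\theta'')}{\rho_n(\theta,\theta')\,\rho_n(\theta,\theta'')}\right)^4,$$
so polarity is an explicit condition on pairwise affinities.

**Lemma 2.4.** *The set $F$ is remote from $\theta$ if and only if the closure $\overline{KF}$ in $\mathbb R^{\mathbb N}$ is disjoint from $K\theta+\ell_2$.*

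*Proof.* If $K\theta+e\in\overline{KF}$ with $e\in\ell_2$, then $D_n(\theta,F)\le|e|$ for all $n$. Conversely, suppose that $\theta_n\in F$ and $|K_n(\theta_n-\theta)|\le M$ for all $n$. A subsequence of $K(\theta_n-\theta)$ converges coordinatewise, and its limit $e$ satisfies $|e|\le M$. ∎

**Definition 2.5.** A parameter $g$ has *property* (R) if, for every open $O\subset\mathcal G$, the set $g^{-1}(O)$ is a countable union of sets that are remote from every point of $\Theta\setminus g^{-1}(O)$.

### 2.3. From tests to estimators

All our estimators are assembled from countably many yes-or-no decisions. Let $\mathcal O$ be a countable base of non-empty open subsets of $\mathcal G$.

**Lemma 2.6.** *There are maps $\Lambda_n:\{0,1\}^{\mathcal O\times\mathbb N}\to\mathcal G$, each depending on finitely many entries, with the following property. Let $y\in\mathcal G$, and let $a_n$ be random arrays such that, for $O\in\mathcal O$:*

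1. *if $y\in O$, then $\sup_i\liminf_n\mathbb P\{a_n(O,i)=1\}=1$;*
2. *if $y\notin O$, then $\mathbb P\{a_n(O,i)=1\}\to0$ for every $i$.*

*Then $\Lambda_n(a_n)\to y$ in probability.*

*Proof.* Fix a point $y_O$ in each $O$. For each $r\ge1$, list the pairs $(O,i)$ with $\operatorname{diam}O\le2^{-r}$. Among the first $n$ pairs on this list, find the first whose entry is $1$, and put $y_{n,r}=y_O$. If there is none, use a fixed default point. Let $r(n)$ be the largest $r\le n$ such that $d(y_{n,k},y_{n,k+1})\le2^{1-k}$ for all $k<r$. Set $\Lambda_n=y_{n,r(n)}$.

Fix $r$ and $\delta>0$. By (1), the $r$th list contains a pair with $y\in O$ whose entry is $1$ with probability at least $1-\delta$ for large $n$. Finitely many pairs precede it, and (2) applies to those whose open set omits $y$. Since $\delta$ is arbitrary, $\mathbb P\{d(y_{n,r},y)\le2^{-r}\}\to1$.

If $n\ge r$ and $d(y_{n,k},y)\le2^{-k}$ for all $k\le r$, then $r(n)\ge r$, and
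$$d(\Lambda_n,y)\le2^{-r}+\sum_{k\ge r}2^{1-k}=5\cdot2^{-r}.\qquad∎$$

The lemma covers non-random arrays, so it can also be applied to one sample path at a time. Any countable set may serve as the range of $i$.

**Theorem 2.7.** *Let $\Theta$ be arbitrary. A parameter is stably recoverable if and only if it has property* (R). *If $\mu$ is regular, every consistently estimable parameter has property* (R).

*Proof.* For an open set $O\ne\mathcal G$, write $O_m=\{y:d(y,\mathcal G\setminus O)>1/m\}$.

Suppose that $g$ is stably recoverable. The countably many sets
$$F=\{\theta'\in\Theta:R_n(K_n\theta')\in O_m\text{ for all }n\ge n_0\}$$
cover $g^{-1}(O)$. Let $g(\theta)\notin O$. If such an $F$ were not remote from $\theta$, there would be vectors $e_n$ of bounded norm with $R_n(K_n\theta+e_n)\in O_m$ for all $n\ge n_0$, contradicting stability. So $F$ is remote from every such $\theta$. In particular $F\subset g^{-1}(O)$, and (R) holds.

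Conversely, assume (R). Given data $x\in\mathbb R^n$, a set $F$ in the decomposition of $g^{-1}(O)$, and $l\in\mathbb N$, let $a_n(O,(F,l))$ indicate whether $x$ is within distance $l$ of $K_nF$. For data $K_n\theta+e_n$ with $|e_n|\le M$, these arrays satisfy the hypotheses of Lemma 2.6 with $y=g(\theta)$. This is so for every such sequence $e_n$, which proves stability.

Finally, let $\mu$ be regular and let $\hat g_n$ be consistent. The union of the sets
$$F=\{\theta'\in\Theta:\mathbb P_{\theta'}\{\hat g_n\in O_m\}\ge\tfrac12\text{ for all }n\ge n_0\} \tag{2.2}$$
is $g^{-1}(O)$. Suppose one of them is not remote from a model $\theta$ with $g(\theta)\notin O$. Lemma 2.4 gives $z\in\overline{KF}$ with $z-K\theta\in\ell_2$. Because $\mu$ has a density, the probability of an event involving $n$ data is continuous in the shift. Hence
$$\mathbb P\{\hat g_n((z+\epsilon)^{(n)})\in O_m\}\ge\tfrac12,\qquad n\ge n_0.$$
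By Theorem A.1, the distribution of $z+\epsilon$ is absolutely continuous with respect to $\mathbb P_\theta$. Since $\mathbb P_\theta\{\hat g_n\in O_m\}\to0$, this is a contradiction. ∎

## 3. Consistent Estimation of Linear Parameters

Stochastic errors have infinite energy, so a stable recovery method need not tolerate them. We construct a different measure of size, in which the errors are finite and the relevant differences between signals are infinite.

### 3.1. A seminorm that separates signal from noise

Let $\mathcal N$ be the class of lower semicontinuous seminorms $\mathbb R^{\mathbb N}\to[0,\infty]$. It is closed under positive multiples, countable sums and suprema.

**Lemma 3.1.** *Let $\mu$ have mean zero and finite variance. Let $C\subset\mathcal T$ be bounded and convex, let $B\subset\mathcal T$ be closed and convex, and suppose that $C$ is remote from every point of $B$. Then there is $N\in\mathcal N$ with $\mathbb EN(\epsilon)\le1$ and*
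$$N(Kb-c)=\infty\quad\text{for all }b\in B,\ c\in\overline{KC}.$$

*Proof.* The set $\overline{KC}$ is compact and convex, and $Z=B\times\overline{KC}$ is a Polish space. For $S\subset Z$ define
$$\operatorname{cap}(S)=\inf\big\{\|N(\epsilon)\|_{L^2}:N\in\mathcal N,\ N(Kb-c)>1\text{ for all }(b,c)\in S\big\}.$$
This set function is monotone. We check the other hypotheses of Theorem A.2.

*Compact sets have capacity zero.* This step is the familiar linear test between convex sets [2]. The closed convex hull of a compact subset of $\mathcal T$ is compact. So a compact subset of $Z$ lies in $L\times\overline{KC}$ for some compact convex $L\subset B$.

The set $H=KL-\overline{KC}$ is compact and convex, and it misses $\ell_2$ by Lemma 2.4. For each $M$, the compact sets $\{x\in H:|x^{(n)}|\le M\}$ decrease to the empty set, so they are eventually empty. Hence the point $v_n$ of least norm in $\{x^{(n)}:x\in H\}$ satisfies $|v_n|\to\infty$. By convexity, $v_n\cdot x^{(n)}\ge|v_n|^2$ on $H$. The seminorm
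$$N(x)=2|v_n\cdot x^{(n)}|/|v_n|^2$$
therefore exceeds $1$ on $H$, and $\|N(\epsilon)\|_{L^2}=2\|\epsilon_1\|_{L^2}/|v_n|\to0$.

*Outer regularity.* The set $\{(b,c):N(Kb-c)>1\}$ is open. Thus any set of capacity less than $t$ lies in an open set of capacity less than $t$.

*Increasing unions.* Let $S_k\uparrow S$. We may assume that $t=\lim_k\operatorname{cap}(S_k)$ is finite. Given $\eta>0$, choose $N_k$ feasible for $S_k$ with $\|N_k(\epsilon)\|_{L^2}\le t+\eta$. Along a subsequence, $N_k(\epsilon)$ converges weakly in $L^2$ to some $W$ with $\|W\|_{L^2}\le t+\eta$.

By Mazur's lemma, there are finite convex combinations $N_k'$ of $N_k,N_{k+1},\dots$ with $\|N_k'(\epsilon)-W\|_{L^2}\le2^{-k}\eta$. Each $N_k'$ is feasible for $S_k$, so $N=\sup_kN_k'$ is feasible for $S$. Since
$$N(\epsilon)\le W+\sum_k|N_k'(\epsilon)-W|,$$
we obtain $\operatorname{cap}(S)\le t+2\eta$.

Theorem A.2 now gives $\operatorname{cap}(Z)=0$. For each $k\ge1$, choose a seminorm feasible for $Z$ whose value at $\epsilon$ has $L^2$ norm at most $2^{-k}$. The sum of these seminorms has the required properties. ∎

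**Proposition 3.2.** *Let $\mu$ have finite variance, and let $g$ be a parameter. Suppose that, for each $O\in\mathcal O$, the set $g^{-1}(O)$ is covered by countably many bounded convex sets $C$ with the following property: $\Theta\setminus g^{-1}(O)$ is covered by countably many closed convex sets $B$ such that $C$ is remote from every point of $B$. Then $g$ is strongly consistently estimable.*

*Proof.* Subtract the mean of $\mu$ from the data. Apply Lemma 3.1 to each of the countably many pairs $(C,B)$, obtaining seminorms $N_1,N_2,\dots$. Put $N=\sum_i2^{-i}N_i$, so that $N(\epsilon)<\infty$ almost surely.

The set $\Gamma(C,l)=\overline{KC}+\{N\le l\}$ is closed, being the sum of a compact set and a closed set. Let $a_n(O,(C,l))$ indicate whether $X^{(n)}$ lies in the closure of $\{x^{(n)}:x\in\Gamma(C,l)\}$.

Fix a sample path with $N(\epsilon)<\infty$. If $g(\theta)\in O$, then $\theta$ belongs to one of the sets $C$ attached to $O$. For $l\ge N(\epsilon)$, the corresponding entry is $1$ for every $n$.

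If $g(\theta)\notin O$, then $N(K\theta-c)=\infty$ for every $C$ attached to $O$ and every $c\in\overline{KC}$. Hence $N(X-c)=\infty$, and $X\notin\Gamma(C,l)$. Some neighborhood of $X$ that depends on finitely many coordinates then misses $\Gamma(C,l)$, so the entry is eventually $0$. Lemma 2.6 gives $\Lambda_n(a_n)\to g(\theta)$ on this path. ∎

### 3.2. Consistency is equivalent to stability

Property (R) does not provide convex pieces. For a linear parameter they can be manufactured.**Lemma 3.3.** *Let $\mathcal U$ be a family of subsets of a separable metric space $S_0$. If every non-empty closed $S\subset S_0$ has a non-empty relatively open subset in $\mathcal U$, then countably many members of $\mathcal U$ cover $S_0$.*

*Proof.* Let $V$ be the union of the open sets that have such a cover. By Lindelöf's theorem, $V$ has one too. If $S=S_0\setminus V$ is non-empty, choose an open $W$ with $\emptyset\ne W\cap S\in\mathcal U$. Then $W\subset V\cup(W\cap S)$ has such a cover, so $W\subset V$. This is a contradiction. ∎

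**Theorem 3.4.** *Let $\Theta$ be $\sigma$-closed convex, let $\mu$ be regular, and let $g\in\mathcal T^*$. The following are equivalent:*

1. *$g$ is consistently estimable;*
2. *$g$ is strongly consistently estimable;*
3. *$g$ is stably recoverable;*
4. *$g$ has property* (R).

*Proof.* By Theorem 2.7, it remains to show that (4) implies (2). Fix $h$ and real numbers $a<b$, and put
$$A=\Theta_h\cap\{g\le a\},\qquad B=\Theta\cap\{g\ge b\}.$$
Call $U\subset A$ *good* if $\operatorname{conv}U$ is remote from every point of $B$. We claim that every non-empty closed $S\subset A$ has a non-empty relatively open good subset.

Suppose that some $S$ does not, and let $C\subset A$ be its closed convex hull. By (R) with $O=(-\infty,b)$, countably many sets remote from every point of $B$ cover $C$. Their closures are remote too. By Baire's theorem, some non-empty relatively open $W\subset C$ is remote from every point of $B$.

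The set $W$ contains a finite convex combination $\sum_k\lambda_ks_k$ of points of $S$. Let $U_k$ be the intersection of $S$ with a sufficiently small open ball about $s_k$. Then
$$\sum_k\lambda_k\operatorname{conv}U_k\subset W.$$
No $U_k$ is good, so there are $\theta_k\in B$ with $\sup_nD_n(\theta_k,\operatorname{conv}U_k)<\infty$. Because $B$ is convex, it contains $\theta=\sum_k\lambda_k\theta_k$. But
$$D_n(\theta,W)\le\sum_k\lambda_kD_n(\theta_k,\operatorname{conv}U_k)$$
is bounded in $n$. This contradicts the choice of $W$ and proves the claim.

Apply Lemma 3.3, and take the union over $h$ and over rational $a<b$. The set $\Theta\cap\{g<b\}$ is thus covered by countably many bounded convex sets, each remote from every point of $\Theta\cap\{g\ge b\}$. The same argument applies to $-g$.

For a rational interval $O=(a,b)$, intersect the sets covering $\Theta\cap\{g<b\}$ with those covering $\Theta\cap\{g>a\}$. The complement of $g^{-1}(O)$ in $\Theta$ is the union of the closed convex sets $\Theta_h\cap\{g\ge b\}$ and $\Theta_h\cap\{g\le a\}$. Proposition 3.2 completes the proof. ∎

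## 4. Consistent Estimation of the Whole Model

The last proof used the convexity of the complement of a half-space. The complement of a ball is not convex, and Section 4.4 shows that convex pieces need not exist for the whole model. We therefore need tests against arbitrary sets.

### 4.1. A converse to the second moment method

Let $\xi$ be a standard normal vector. Part (1) below is the classical second moment bound; see [7], and see [11] for infinite sequences. Part (2) reverses it. Reverse hypercontractivity was used earlier for converse theorems in information theory by Liu, van Handel and Verdú [13].

**Theorem 4.1.** *Let $S\subset\mathbb R^n$ be non-empty, and write $\mathcal E=\mathcal E(S)$.*

1. *If a Borel set $A$ satisfies $\mathbb P\{x+\xi\in A\}\ge\beta\ge0$ for all $x\in S$, then $\mathbb P\{\xi\in A\}\ge\beta^2/\mathcal E$.*
2. *If $0<\sigma<1/\sqrt2$, there is a Borel set $A$ such that*
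$$\mathbb P\{\sigma\xi\in A\}\le\mathcal E^{2\sigma^2-1},\qquad\sup_{x\in S}\mathbb P\{x+\sigma\xi\notin A\}\le\mathcal E^{2\sigma^2-1}.$$

*Proof.* Let $\gamma$ be the distribution of $\xi$, and let $L_x(y)=\exp\{x\cdot y-|x|^2/2\}$. In $L^2(\gamma)$ we have $\langle L_x,L_{x'}\rangle=e^{x\cdot x'}$. Let $L$ be the element of least norm in the closed convex hull of $\{L_x:x\in S\}$, and choose a non-negative Borel version. The projection theorem gives
$$\mathbb EL(\xi)^2=\mathcal E,\qquad\mathbb EL(x+\xi)=\langle L,L_x\rangle\ge\mathcal E\quad(x\in S). \tag{4.1}$$
In (1) we have $\langle L,1_A\rangle\ge\beta$, and the Cauchy–Schwarz inequality gives the result.

For (2), define
$$V(y)=\mathbb E\,L\big(y+\sqrt{1-\sigma^2}\,\xi\big)^2,\qquad A=\{V>\mathcal E^{2-2\sigma^2}\}.$$
Since $\mathbb EV(\sigma\xi)=\mathcal E$, Markov's inequality gives the first bound.

Fix $x\in S$ and put $u=1/(2\sigma^2)-1>0$. Apply Theorem A.3 to the function $L(x+\cdot)^2$, with $p=1/2$ and $q=-u$. By (4.1),
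$$\big(\mathbb EV(x+\sigma\xi)^{-u}\big)^{-1/u}\ge\big(\mathbb EL(x+\xi)\big)^2\ge\mathcal E^2.$$
Another application of Markov's inequality gives
$$\mathbb P\{x+\sigma\xi\notin A\}\le\mathcal E^{(2-2\sigma^2)u}\,\mathcal E^{-2u}=\mathcal E^{2\sigma^2-1}.\qquad∎$$

*Remark 4.2.* The constant $1/\sqrt2$ cannot be increased. Let $S$ consist of the $n$ coordinate vectors multiplied by $\sqrt{(1+\eta)\log n}$, where $\eta>0$. Then $\mathcal E(S)=1+(n^{1+\eta}-1)/n\to\infty$. If $\sigma^2>(1+\eta)/2$, these signals lie below the classical detection threshold $\sigma\sqrt{2\log n}$; see [7].

### 4.2. The characterization

**Theorem 4.3.** *Let $\Theta$ be $\sigma$-closed convex, and let the errors be standard normal. The following are equivalent.*

1. *The model is consistently estimable.*
2. *For every open $O\subset\mathcal T$, the set $\Theta\cap O$ is a countable union of sets that are polar at every point of $\Theta\setminus O$.*
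3. *For every $\eta>0$, every non-empty $S\subset\Theta$ that is closed in $\mathcal T$ has a non-empty relatively open subset $U$ that is polar at every $\theta\in\Theta$ with $\operatorname{dist}(\theta,U)\ge\eta$.*

Normal errors with any other positive variance are handled by rescaling the kernels.

*Proof.* **(1) implies (2).** Use the sets $F$ of (2.2), with $g$ the inclusion and $\hat g_n=\hat\theta_n$. For $\theta\in\Theta\setminus O$ and $n\ge n_0$, Theorem 4.1(1) gives
$$E_n(\theta,F)\,\mathbb P_\theta\{\hat\theta_n\in O_m\}\ge\tfrac14.$$
The probability tends to zero, so $F$ is polar at $\theta$.

**(2) and (3) are equivalent.** Assume (2), and let $O$ be an open ball of radius $\eta/2$ centered in $S$. By Baire's theorem, some non-empty relatively open $U\subset S\cap O$ lies in the closure of one of the pieces of $\Theta\cap O$. Points at distance at least $\eta$ from $U$ lie outside $O$, so (3) holds.

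Conversely, assume (3) and let $O\ne\mathcal T$ be open. Apply Lemma 3.3 to each closed set $\{\theta\in\Theta_h:\operatorname{dist}(\theta,\mathcal T\setminus O)\ge1/m\}$, taking $\mathcal U$ to be the subsets that are polar at every point of $\Theta\setminus O$. This gives (2).

**(2) implies (1).** Theorem 4.1 supplies a different test for each of uncountably many models. We use Theorem 3.4 to choose among these tests from independent data.

*Step 1: a pilot estimate.* Suppose for now that we have two independent sequences $Y$ and $Y'$ of the form (1.1), both with $N(0,1/4)$ errors. By (2) and (2.1), each $\kappa_j$, regarded as a parameter, has property (R). Theorem 3.4 gives statistics $\hat z_n\in\mathbb R^{\mathbb N}$, depending only on the first $n$ coordinates of $Y'$, such that $\hat z_n\to K\theta$ almost surely for every $\theta\in\Theta$.

*Step 2: testing a piece.* A *box of length $m$* is a set $I_1\times\dots\times I_m\times\mathbb R\times\mathbb R\times\cdots$, where the $I_j$ are open intervals with rational endpoints. Enumerate all boxes.

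Fix a non-empty $F\subset\Theta$ and $r\ge1$. Call a box $W$ of length $m$ *usable* if there is a Borel set $A_W\subset\mathbb R^m$ such that
$$\begin{aligned}
\mathbb P\{K_m\theta'+\xi/2\in A_W\}&\le2^{-r}&&\text{for all }\theta'\in F,\\
\mathbb P\{z^{(m)}+\xi/2\in A_W\}&\ge1-2^{-r}&&\text{for all }z\in\overline W.
\end{aligned}$$
Fix one such set for each usable box.

At stage $n$, search the first $n$ boxes for the first usable box $W$ that has length $m\le n$ and contains $\hat z_n$. Say that $F$ is *rejected at level $r$* if such a box exists and $Y^{(m)}\in A_W$. The choice of box is independent of $Y$. Therefore
$$\mathbb P\{F\text{ is rejected at level }r\}\le2^{-r}\quad\text{if }\theta\in F. \tag{4.2}$$

Now suppose that $F$ is polar at the true model $\theta$. Choose $m$ with $E_m(\theta,F)^{-1/2}<2^{-r}$. Apply Theorem 4.1(2) to $K_m(F-\theta)$ with $\sigma=1/2$, and translate the complement of the resulting set by $K_m\theta$. This gives a set with probability less than $2^{-r}$ under every model in $F$, and greater than $1-2^{-r}$ under $\theta$. By continuity in the shift, some usable box $W_0$ contains $K\theta$.

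Almost surely, $\hat z_n$ eventually lies in $W_0$. It also eventually avoids each of the finitely many earlier boxes whose closures omit $K\theta$. From then on, a box is selected and its closure contains $K\theta$. Independence gives
$$\liminf_n\mathbb P\{F\text{ is rejected at level }r\}\ge1-2^{-r}\quad\text{if $F$ is polar at }\theta. \tag{4.3}$$

*Step 3: assembling the estimator.* Let $O\in\mathcal O$, and let $F$ be a piece of $\Theta\cap O$ from (2). Put $a_n(O,(F,l))=1$ if, at stage $n$, the set $F$ is rejected at none of the levels $l,\dots,n$.

If $\theta\in F$, this entry is $1$ with probability at least $1-2^{1-l}$, by (4.2). If $\theta\notin O$, that probability tends to zero, because (4.3) holds for every $r\ge l$. Lemma 2.6 yields a consistent estimator based on $(Y,Y')$. For each $n$ it takes finitely many values.

*Step 4: returning to the original data.* Fix $\theta_0\in\Theta$, put $c=8^{-1/2}$, and let $\epsilon'$ be a standard normal sequence independent of $X$. Define
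$$Y=c(X+\epsilon')+(1-c)K\theta_0,\qquad Y'=c(X-\epsilon')+(1-c)K\theta_0.$$
These are independent data sequences with $N(0,1/4)$ errors. Their model is $c\theta+(1-c)\theta_0$, which lies in $\Theta$ by convexity. Estimate it by Step 3 and invert the affine map. The result is a consistent randomized estimator $\tilde\theta_n$ of $\theta$ with finite range.

To remove the randomization, put $\varrho(x,y)=\min\{1,\|x-y\|\}$. Let $\hat\theta_n$ be the first point $y$ of that range that minimizes $\mathbb E[\varrho(y,\tilde\theta_n)\mid X^{(n)}]$. Averaging over a conditionally independent copy of $\tilde\theta_n$ shows that the minimum is at most $2\,\mathbb E[\varrho(\tilde\theta_n,\theta)\mid X^{(n)}]$. Hence
$$\mathbb E\varrho(\hat\theta_n,\theta)\le3\,\mathbb E\varrho(\tilde\theta_n,\theta)\to0.\qquad∎$$

### 4.3. When singularity of pairs suffices

In two important cases convex pieces are available. The criterion then simplifies, and it is the same for all regular errors.

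**Corollary 4.4.** *Let $\mu$ be regular, and let $\Theta$ be a countable union of weakly compact convex sets $\Theta_h$. The model is consistently estimable if and only if (1.2) holds, and then it is strongly consistently estimable. This applies to every $\sigma$-closed convex set in a reflexive space.*

*Proof.* Necessity follows from Theorem A.1.

Assume (1.2). For open $O$, the set $\Theta\cap O$ is a countable union of sets $C$, each the intersection of some $\Theta_h$ with a closed ball contained in $O$. Each $C$ is weakly compact, so $KC$ is compact. By (1.2) and Lemma 2.4, $C$ is remote from every point of $\Theta\setminus C$. The latter set is a countable union of closed convex sets, obtained by intersecting the $\Theta_h$ with closed balls disjoint from $C$. Apply Proposition 3.2. ∎

The next result is a stochastic counterpart of the norming criterion in [16]. Regard $\mathcal T$ as a subspace of $\mathcal T^{**}$. It is *quasi-reflexive* if it has finite codimension there.

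**Corollary 4.5.** *Let $\mu$ be regular, let $\Theta=\mathcal T$, and put $\mathcal Z=\{z\in\mathcal T^{**}:\sum_jz(\kappa_j)^2<\infty\}$. The model is consistently estimable if and only if there is $R<\infty$ such that*
$$\|\theta\|\le R\,\|\theta-z\|\quad\text{for all }\theta\in\mathcal T,\ z\in\mathcal Z. \tag{4.4}$$
*Condition (1.2) implies consistent estimability for every sequence of kernels if and only if $\mathcal T$ is quasi-reflexive.*

*Proof.* Let $\mathbb B$ be the closed unit ball of $\mathcal T$. By the theorems of Goldstine and Banach–Alaoglu, $\overline{K\mathbb B}$ is the image of the closed unit ball of $\mathcal T^{**}$. By Lemma 2.4, $\mathbb B$ fails to be remote from $\theta$ exactly when $\|\theta-z\|\le1$ for some $z\in\mathcal Z$. By homogeneity, (4.4) says that $\mathbb B$ is remote from every $\theta$ with $\|\theta\|>R$.

Suppose the model is consistently estimable. Apply Theorem 2.7 to the open unit ball, and then Baire's theorem. Some ball is remote from every point of norm at least $1$. Translation and scaling give (4.4).

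Conversely, assume (4.4). Cover an open set $O$ by countably many balls $y+r\mathbb B$ with $y+Rr\mathbb B\subset O$. The complement of $y+Rr\mathbb B$ is a countable union of closed balls, so Proposition 3.2 applies.

Condition (1.2) says that $\mathcal Z\cap\mathcal T=\{0\}$. If $\mathcal T$ is quasi-reflexive, this makes $\mathcal Z$ finite-dimensional. The projection of $\mathcal T\oplus\mathcal Z$ onto $\mathcal T$ is then bounded, which is (4.4).

If $\mathcal T$ is not quasi-reflexive, take $\mathcal Y$ from Theorem A.4. By separability, countably many members of $\mathcal Y$ separate the points of $\mathcal T$. Use each infinitely often as a kernel, so that (1.2) holds. Then $\mathcal Z\supset\mathcal Y^\perp$, and the Hahn–Banach theorem gives
$$\operatorname{dist}(\theta,\mathcal Y^\perp)=\sup\{|\langle y,\theta\rangle|:y\in\mathcal Y,\ \|y\|\le1\}.$$
Thus (4.4) fails. ∎

### 4.4. Singularity, stability and consistency all differ

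One might hope to replace the energy in Theorem 4.3 by one of the distances in (2.1). The following example rules out both replacements.

**Example 4.6.** Let $\mathbb S$ be the tree of finite words in the positive integers. Write $|s|$ for the length of $s$, and $sk$ for $s$ followed by $k$. Let $\mathcal T$ consist of pairs $(p,q)$ of real arrays on $\mathbb S$ with $q\in c_0(\mathbb S)$ and finite norm
$$\sum_s2^{-|s|}|p_s|+\sup_s|q_s|.$$
Let $\Theta$ be the bounded closed convex set defined by
$$p,q\ge0,\qquad p_\emptyset=1,\qquad p_s=q_s+\sum_kp_{sk}.$$
A model describes a walk from the root that reaches $s$ with probability $p_s$ and stops there with probability $q_s$.

Fix weights $w_j\in(0,1]$. Let $y_{kj}$ be $1$ or $-1$ according as the $j$th binary digit of $k$, counted from the right, is $0$ or $1$. The kernels, in any order, are the functionals $p_s$, each repeated infinitely often, and the functionals
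$$w_j\sum_kp_{sk}\,y_{kj},\qquad s\in\mathbb S,\ j\ge1,$$
each used once. The errors are standard normal. Since $p$ determines $q$, condition (1.2) holds. We show that:

- the model is stably recoverable if and only if $\sum_jw_j^2=\infty$;
- the model is consistently estimable if and only if $\sum_jw_j^4=\infty$;
- whatever the weights, there is an open set for which the pieces in Theorem 4.3(2) cannot be convex.

*Necessity.* The deterministic infinite walks form a closed set $\Pi$ inside the open set $O=\{\sup_s|q_s|<1\}$. The sets $\Pi_s$ of walks through $s$ form a base for its topology. By Baire's theorem, any countable cover of $\Theta\cap O$ has a member whose closure contains some $\Pi_s$. Let $\theta_s\notin O$ be the deterministic walk that stops at $s$.

Fix $n$, and let $J$ exceed every index $j$ occurring among the first $n$ kernels. Choose $k$ uniformly from $2^J$ consecutive integers, all so large that none of these kernels is indexed by $sk$ or a descendant of $sk$. Let $\theta'$ be an infinite walk through $sk$. The non-zero coordinates of $K_n(\theta'-\theta_s)$ are then of the form $w_jy_{kj}$, with independent uniform signs. Consequently,
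$$D_n(\theta_s,\Pi_s)^2\le\sum_jw_j^2,\qquad D_n(\theta_s,\operatorname{conv}\Pi_s)=0,$$
$$E_n(\theta_s,\Pi_s)\le\prod_j\cosh(w_j^2)\le\exp\Big\{\tfrac12\sum_jw_j^4\Big\}.$$
With Theorems 2.7 and 4.3, this proves both "only if" statements and the assertion about convex pieces.

*Sufficiency.* Let $\mathbb S_m$ be the words whose length and letters are at most $m$. Given probability weights $c_1,\dots,c_J$, put
$$r_s=\sum_{k>m}p_{sk},\qquad v_{sj}=\sum_{k>m}p_{sk}y_{kj},\qquad a_s=\Big(\sum_{j\le J}c_jv_{sj}^2\Big)^{1/2}.$$
Let $b_s=\sum_kp_{sk}-\max_kp_{sk}$. The triangle inequality gives $2\max_{k>m}p_{sk}-r_s\le a_s\le r_s$, so
$$0\le r_s-a_s\le\min\{r_s,2b_s\}.$$
Also $b_s^2\le p_s^2-\sum_kp_{sk}^2$, and summing over the tree gives $\sum_sb_s^2\le1$. Since $r_s\to0$ for each $s$ as $m\to\infty$, it follows that $\sup_s(r_s-a_s)\to0$, however the weights are chosen.

Approximate $(p_s,q_s)$ by
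$$\Big(p_s,\ p_s-\sum_{k\le m}p_{sk}-a_s\Big)$$
for $s\in\mathbb S_m$, and by zero elsewhere. These approximations converge in norm to $(p,q)$. It therefore suffices, for each $m$, to choose the weights and estimate the finitely many numbers involved to any prescribed accuracy, uniformly on $\Theta$. With $n$ data we then use the largest $m\le n$ for which the required data are available.

The numbers $p_s$ are estimated by averaging repetitions. If $p_{s1},\dots,p_{sm}$ were known, subtraction would give $Z_j=w_jv_{sj}+\epsilon_{sj}$. Take $c_j$ proportional to $w_j^4$. Then
$$\frac{\sum_{j\le J}w_j^2(Z_j^2-1)}{\sum_{j\le J}w_j^4}$$
is unbiased for $a_s^2$, with variance at most $6/\sum_{j\le J}w_j^4$. If $\sum_jw_j^4=\infty$, choose $J$ large, and then use enough repetitions to make the error from estimating the $p_{sk}$ negligible. This proves consistency.

For deterministic disturbances of norm at most $m$, take $c_j$ proportional to $w_j^2$. The quantity $(\sum_{j\le J}Z_j^2/\sum_{j\le J}w_j^2)^{1/2}$ is within $m(\sum_{j\le J}w_j^2)^{-1/2}$ of $a_s$. The same argument proves stability when $\sum_jw_j^2=\infty$.

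In particular, with $w_j=j^{-1/2}$ the model is stably recoverable. By Theorem 3.4, every bounded linear functional of it is strongly consistently estimable. Yet no estimator of the model is consistent.

## 5. Conclusions

Under a $\sigma$-closed convex constraint and regular errors, consistency and stability agree for bounded linear parameters. For the whole model they can disagree. With normal errors, the quantity that decides consistency is an energy built from pairwise Hellinger affinities, and Example 4.6 shows that neither of the two natural distances can take its place.

The estimators constructed here establish existence and come with no rates. We have not characterized consistency for general non-convex constraints, or for the whole model under non-normal errors outside Corollaries 4.4 and 4.5.

## Appendix A. Results Quoted from Probability and Analysis

**Theorem A.1** (Shepp [15]). *Let $\epsilon$ have i.i.d. coordinates with a regular distribution. The distributions of $\epsilon$ and $x+\epsilon$ are equivalent if $x\in\ell_2$, and mutually singular otherwise.*

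**Theorem A.2** (Choquet; see [9, Section 30]). *Let $\operatorname{cap}$ be a monotone function from the subsets of a Polish space $Z$ to $[0,\infty]$. Suppose that it is continuous along increasing unions and finite on compact sets. Suppose also that every compact set of capacity less than $t$ lies in an open set of capacity less than $t$. Then the capacity of every analytic subset of $Z$, including $Z$ itself, is the supremum of the capacities of its compact subsets.*

**Theorem A.3** (Borell [1]). *Let $\gamma$ be the standard normal distribution on $\mathbb R^n$. For a Borel function $f\ge0$, put $T_\sigma f(y)=\mathbb Ef(\sigma y+\sqrt{1-\sigma^2}\,\xi)$. If $q<0<p<1$ and $0\le\sigma\le\sqrt{(1-p)/(1-q)}$, then*
$$\Big(\int(T_\sigma f)^q\,d\gamma\Big)^{1/q}\ge\Big(\int f^p\,d\gamma\Big)^{1/p}.$$

**Theorem A.4** (Davis and Lindenstrauss [3]). *If $\mathcal T$ is not quasi-reflexive, there is a subspace $\mathcal Y\subset\mathcal T^*$ that separates the points of $\mathcal T$ and satisfies*
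$$\inf_{\|\theta\|=1}\ \sup\{|\langle y,\theta\rangle|:y\in\mathcal Y,\ \|y\|\le1\}=0.$$

## References

[1] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180 (1982), 225–234.

[2] M. V. Burnashev. On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Probab. Appl.* 24 (1979), 107–119.

[3] W. J. Davis and J. Lindenstrauss. On total nonnorming subspaces. *Proc. Amer. Math. Soc.* 31 (1972), 109–111.

[4] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22 (1994), 106–117.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994), 238–270.

[6] S. N. Evans and P. B. Stark. Inverse problems as statistics. *Inverse Problems* 18 (2002), R55–R97. Section and theorem numbers refer to the preprint.

[7] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

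[8] A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.

[9] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[10] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31 (1960), 140–150.

[11] N. Lev, R. Peled and Y. Peres. Separating signal from noise. *Proc. London Math. Soc.* 110 (2015), 883–931.

[12] K.-C. Li. Regression models with infinitely many parameters: consistency of bounded linear functionals. *Ann. Statist.* 12 (1984), 601–611.

[13] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2 (2019), 103–163.

[14] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[15] L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.* 36 (1965), 1107–1112.

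[16] V. A. Vinokurov, Yu. I. Petunin and A. N. Plichko. Measurability and regularizability of mappings inverse to continuous linear operators. *Math. Notes* 26 (1979), 781–785.
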